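# Sequential diversity maximization: A short proof through the first two rejections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential diversity measures how varied the items are that a user accepts before abandoning a ranked list. The main result of *Sequential diversity maximization: An algorithmic approach* is that its pairwise-sum version can be approximated within a constant factor. That proof passes through an ordered Hamiltonian-path problem and treats several regimes of continuation probabilities separately.

In this paper, we give a single short proof for all regimes. It rests on one identity: the value of a ranking is the expected weight of its first two *rejected* items, where weights are distances rescaled by the odds of acceptance. We deduce that repeatedly listing a heaviest remaining pair is a $\frac{(1+b)(1-a)}{1-b}$-approximation when the probabilities lie in $[a,b]$. For a common probability $p$, the ratio is $1+p$. These ratios are better than those the original reduction gives even with an exact solver for the path problem.

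## KEYWORDS

Sequential diversity, greedy matching, approximation algorithms

## 1 INTRODUCTION

A user who reads a ranked list may leave at any point, and is more likely to leave at an irrelevant item. A good ranking must therefore keep the user reading and show varied items early. The *sequential sum-diversity* problem, MaxSSD, captures both goals [1]. Each item has a continuation probability, and the objective is the expected sum of pairwise distances among the accepted items.

The main result of [1] is a constant-factor approximation guarantee for MaxSSD. Its proof first reduces MaxSSD to the *maximum ordered Hamiltonian path* problem, MaxOHP [1, Theorem 2]. It then approximates MaxOHP in three separate analyses [1, Theorems 3, 4 and 6]. Each analysis cuts an optimal path into blocks and estimates a geometric tail.

The difficulty with a direct proof is that changing the ranking also changes when the user leaves. Our idea is to decide in advance which items the user would reject, including those never reached. All rankings then face the same random set, and each earns the weight of one pair in that set. A greedy matching bounds the weights of all these pairs at once.

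Our contributions are as follows.

- We prove the approximation guarantee with one algorithm and one argument (Theorem 1). The proof needs no auxiliary problem, structural property of an optimal ranking, enumeration of prefixes, or asymptotic estimate. It matches or improves every MaxSSD ratio of [1] (Table 1).
- We also recover the reduction itself, with a better constant (Theorem 2), and the greedy-matching guarantee for MaxOHP, with ratio below $4$ in place of about $22.9$ (Corollary 2). Theorem 1 uses neither result.

**Table 1: Approximation ratios for MaxSSD. Smaller is better. The parameter $k$ is the length of the prefixes enumerated in [1].**

| Probabilities | Ratio in [1] | This paper |
|---|---|---|
| uniform, $p<1-\epsilon$ | $\frac{2}{1-p^{k-1}}(1+\Theta(p^n))$ | $1+p$ |
| uniform, $p\to1$, $p^n\to0$ | $\frac{32e^2}{3(e-1)}+o(1)\approx45.9$ | $1+p$ |
| uniform, $p^n\to c>0$ | $\frac1c+o(1)$ | $\min\{1+p,\ p^{-n}\}$ |
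| in $[a,b]$ | $\frac{2b(1-a)}{a(1-b)}\cdot\frac{a^2+kb^k}{a^2(1-b-2b^{k-1})}$ | $\frac{(1+b)(1-a)}{1-b}$ |

We do not reanalyze the best-$k$ items algorithm of [1], whose role in approximating MaxSSD is taken over by Theorem 1. No proof below relies on an outside result. The proof of Theorem 1 is entirely in Sections 3 and 4, and the two lemmas for Theorem 2 are proved in the Appendix.

## 2 RELATED WORK

We review the known guarantees for MaxSSD and then the ideas that our proof draws on.

**Sequential diversity.** The closest work besides [1] is by Wang, Tu and Gionis [2], and contains the same reduction. The introduction of its extended version describes two further algorithms that address MaxSSD directly. One is a greedy factor-2 approximation for uniform probabilities. The other selects a best prefix of fixed length for non-uniform probabilities. Our argument treats both cases together, needs no search over prefixes, and has ratio below 2 in the uniform case.

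**Maximum dispersion.** Hassin, Rubinstein and Tamir [3] show that repeatedly choosing a farthest pair is a 2-approximation for selecting a fixed number of diverse points. The form of our algorithm and the use of the triangle inequality in Lemma 3 come from their work. Gollapudi and Sharma [4] apply this algorithm to distances modified additively by relevance, and [1] uses it for uniform probabilities. Birnbaum and Goldman [5] prove factor 2 for adding one point at a time.

With uniform probabilities, a guarantee for every prefix size transfers to MaxSSD by averaging. This argument fails for non-uniform probabilities, because the distribution of the prefix size depends on the ranking.

**Cascade models.** For additive rewards, it is optimal to order items by expected reward divided by quitting probability [6, 7]. Our weights are an analogue of this index for pairs. Bounding all solutions by a maximum of rescaled values is in the spirit of the analysis of Pandora's box by Kleinberg, Waggoner and Weyl [8]. We are not aware of an earlier use of Lemma 1.

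## 3 PRELIMINARIES

### 3.1 Notation and problem setting

Let $U$ be a set of $n\ge2$ items. The distance $d$ is nonnegative and symmetric, has $d(u,u)=0$, and satisfies the triangle inequality, as in the proofs of [1]. Each item $u$ has a continuation probability $p_u\in[a,b]$, where $0\le a\le b<1$. The bounds $a$ and $b$ may depend on $n$. We write
$$q_u=1-p_u,\qquad r_u=\frac{p_u}{q_u},\qquad w(u,v)=r_u\,r_v\,d(u,v),$$
and call $w(u,v)$ the *weight* of the pair $\{u,v\}$.

For a ranking $A=(x_1,\dots,x_n)$ of $U$, let $P_0=1$ and
$$P_j=\prod_{t=1}^{j}p_{x_t},\qquad W_j=\sum_{t=j}^{n}P_t .$$
Summing $P_t\ge aP_{t-1}$ over $t>j$ gives $W_j-P_j\ge a(W_j-P_n)$, that is,
$$P_j-aP_n\le(1-a)W_j. \tag{3.1}$$

### 3.2 Problem definition

Let $R\subseteq U$ contain each item $u$ independently with probability $q_u$. We call the items of $R$ *rejected*. The user accepts the longest prefix of the ranking that avoids $R$. This is the distribution on prefixes specified in [1, Observation 1].

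**Definition 1** (Sequential sum diversity). *The value $\mathcal S_+(A)$ is the expected sum of distances over unordered pairs of accepted items.*

For $i<j$, the items $x_i$ and $x_j$ are both accepted with probability $P_j$. Hence
$$\mathcal S_+(A)=\sum_{i<j}P_j\,d(x_i,x_j). \tag{3.2}$$

**Problem 1** (MaxSSD). *Find a ranking that maximizes $\mathcal S_+$.*

A ranking is an *$\alpha$-approximation* if the optimum is at most $\alpha$ times its value.

### 3.3 Reformulation

The objective is defined through the accepted items, but it can be read off the rejected ones.

**Lemma 1.** *For every ranking $A$, the value $\mathcal S_+(A)$ is the expected weight of the pair formed by the first two items of $R$ in the order $A$. The weight is taken to be $0$ when $|R|<2$.*

*Proof.* For $i<j$, the first two rejected items are $x_i$ and $x_j$ with probability
$$q_{x_i}\,q_{x_j}\prod_{t<j,\ t\ne i}p_{x_t}.$$
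Since $q_ur_u=p_u$, multiplying this by $w(x_i,x_j)$ gives $P_j\,d(x_i,x_j)$. Summing over $i<j$ gives (3.2). □

## 4 GENERAL CONTINUATION PROBABILITIES

### 4.1 The weighted greedy-matching algorithm

Neither $R$ nor $w$ depends on the ranking, so Lemma 1 suggests listing heavy pairs first.

> **Algorithm 1: Weighted greedy matching (WGM)**
>
> **Input:** Items $U$, probabilities $p_u$, distance $d$.
> **Output:** A ranking $G$ of $U$.
>
> 1. Start with the empty sequence $G$.
> 2. While at least two items are unlisted, choose two unlisted items $u\ne v$ that maximize $w(u,v)$, and append them in either order.
> 3. Append the remaining item, if any, and return $G$.

Ties are broken arbitrarily. Sorting the pairs and scanning them once takes $O(n^2\log n)$ time. The following is our main result.

**Theorem 1.** *Let $p_u\in[a,b]$ for all $u\in U$, where $0\le a\le b<1$. Then WGM is a $\gamma$-approximation for MaxSSD, where*
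$$\gamma=\frac{(1+b)(1-a)}{1-b}.$$

For $a>0$ we have $\gamma<\frac{2b(1-a)}{a(1-b)}$, because $1+b<2$ and $a\le b$. The right-hand side is the loss in the reduction of [1] alone. Theorem 1 therefore improves every ratio obtained from that reduction.

### 4.2 Proof of Theorem 1

Let $G=(x_1,\dots,x_n)$ be the output of WGM, and let $P_j$ and $W_j$ refer to $G$. The chosen pairs are $\{x_{j-1},x_j\}$ for even $j$ with $2\le j\le n$. We compare both the optimum and $\mathcal S_+(G)$ with
$$M=\sum_{j\text{ even}}W_j\,d(x_{j-1},x_j).$$

**Lemma 2.** *Every ranking $A$ satisfies $\mathcal S_+(A)\le\gamma M$.*

*Proof.* For even $j$, let $E_j$ be the event that $|R|\ge2$ and the first rejected item of $G$ is $x_{j-1}$ or $x_j$. These events partition the event $|R|\ge2$.

On $E_j$, all items of $R$ were still unlisted when WGM chose $\{x_{j-1},x_j\}$. So no pair in $R$ is heavier than that pair, and Lemma 1 gives
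$$\mathcal S_+(A)\le\sum_{j\text{ even}}\Pr(E_j)\,w(x_{j-1},x_j). \tag{4.1}$$

Fix $j$ and write $u=x_{j-1}$ and $v=x_j$. The event $E_j$ says that no earlier item is rejected, and that either both $u$ and $v$ are rejected, or exactly one of them and some later item are. Therefore
$$
\begin{aligned}
r_ur_v\Pr(E_j)
&=r_ur_v\,P_{j-2}\Big[q_uq_v+(p_uq_v+q_up_v)\Big(1-\prod_{t>j}p_{x_t}\Big)\Big]\\
&=P_j+(r_u+r_v)(P_j-P_n)\\
&\overset{(\mathrm i)}{\le}\frac{(1+b)P_j-2bP_n}{1-b}
\ \overset{(\mathrm{ii})}{\le}\ \frac{1+b}{1-b}\,(P_j-aP_n)
\ \overset{(\mathrm{iii})}{\le}\ \gamma W_j .
\end{aligned}
$$
Here (i) uses $r_u,r_v\le\frac b{1-b}$, (ii) uses $a(1+b)\le2b$, and (iii) is (3.1). Multiplying by $d(u,v)$ and substituting into (4.1) proves the lemma. □

**Lemma 3.** $\mathcal S_+(G)\ge M$.

*Proof.* Group the terms of (3.2) by the chosen pair that contains their earlier item. By the triangle inequality, the group of $\{x_{j-1},x_j\}$ contributes
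$$P_j\,d(x_{j-1},x_j)+\sum_{t>j}P_t\big(d(x_{j-1},x_t)+d(x_j,x_t)\big)\ \ge\ W_j\,d(x_{j-1},x_j).\qquad\square$$

*Proof of Theorem 1.* For every ranking $A$, Lemmas 2 and 3 give $\mathcal S_+(A)\le\gamma M\le\gamma\,\mathcal S_+(G)$. □

## 5 UNIFORM CONTINUATION PROBABILITIES

When all probabilities equal $p\in(0,1)$, the weight $w$ is a positive multiple of $d$. WGM then lists farthest pairs first and does not need to know $p$. One statement covers the three uniform regimes of [1].

**Corollary 1.** *If $p_u=p\in(0,1)$ for all $u\in U$, then WGM is a $\min\{1+p,\ p^{-n}\}$-approximation for MaxSSD.*

*Proof.* Theorem 1 with $a=b=p$ gives the ratio $1+p$. Every coefficient in (3.2) lies in $[p^n,1]$, so every ranking is a $p^{-n}$-approximation. This last observation is the one behind [1, Theorem 5]. □

## 6 REDUCTION TO ORDERED HAMILTONIAN PATH

The proof of the approximation guarantee is complete. The reduction in [1] also says that *any* good solution of MaxOHP is good for MaxSSD, and we now recover that statement.

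**Definition 2** (Ordered Hamiltonian path [1]). *For a ranking $A=(x_1,\dots,x_n)$, let*
$$\mathcal H(A)=\sum_{j=2}^nW_j\,d(x_{j-1},x_j).$$
*MaxOHP asks for a ranking that maximizes $\mathcal H$.*

**Theorem 2.** *Let $p_u\in[a,b]$ for all $u\in U$, where $0<a\le b<1$, and let $\kappa=\frac{1-a}{1-b}$. Every $\alpha$-approximation for MaxOHP is a $2\kappa\alpha$-approximation for MaxSSD.*

This improves [1, Theorem 2] by the factor $b/a$, and the case $a=b$ is [1, Corollary 1]. The proof keeps the two ideas of [1], namely the triangle inequality and an exchange of neighbouring items. The set $R$ shortens the exchange calculation, and summation by parts gives the better constant.

**Lemma 4.** *Every ranking $A$ satisfies $\mathcal H(A)\le2\,\mathcal S_+(A)$.*

**Lemma 5.** *If $a>0$ and $A^*$ maximizes $\mathcal S_+$, then $\mathcal S_+(A^*)\le\kappa\,\mathcal H(A^*)$.*

*Proof of Theorem 2.* Let $B$ be an $\alpha$-approximation for MaxOHP. Lemmas 5 and 4 give
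$$\mathcal S_+(A^*)\le\kappa\,\mathcal H(A^*)\le\kappa\alpha\,\mathcal H(B)\le2\kappa\alpha\,\mathcal S_+(B).\qquad\square$$

Our main argument also applies to the path problem itself.

**Corollary 2.** *WGM is a $2\gamma$-approximation for MaxOHP.*

*Proof.* The sum $M$ consists of the even-indexed terms of $\mathcal H(G)$. By Lemmas 4 and 2, every ranking $A$ satisfies $\mathcal H(A)\le2\,\mathcal S_+(A)\le2\gamma M\le2\gamma\,\mathcal H(G)$. □

For uniform probabilities, the greedy-matching algorithm of [1] is WGM with a particular order inside each pair. Its ratio for MaxOHP is thus at most $2(1+p)<4$ for every $n$ and every $p\in(0,1)$. This strengthens [1, Theorem 4], which gives $\frac{16e^2}{3(e-1)}+o(1)$ in one asymptotic regime.

## 7 CONCLUSION

Sequential sum diversity equals the expected weight of the first two rejected items. With this identity, the approximation guarantee for MaxSSD follows from the greedy choice, one probability calculation, and the triangle inequality.

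Our ratio stays bounded as $a\to0$, but it grows when $b\to1$ with $a$ fixed. We leave open whether an equally short argument gives an absolute constant for arbitrary continuation probabilities.

## A OMITTED PROOFS FROM SECTION 6

**Lemma 4.** *Every ranking $A$ satisfies $\mathcal H(A)\le2\,\mathcal S_+(A)$.*

*Proof.* Expand $W_j$ and apply the triangle inequality through $x_t$:
$$\mathcal H(A)=\sum_{t=2}^nP_t\sum_{j=2}^td(x_{j-1},x_j)\le\sum_{t=2}^nP_t\sum_{j=2}^t\big(d(x_{j-1},x_t)+d(x_j,x_t)\big)\le2\,\mathcal S_+(A).\qquad\square$$

**Lemma 5.** *If $a>0$ and $A^*$ maximizes $\mathcal S_+$, then $\mathcal S_+(A^*)\le\kappa\,\mathcal H(A^*)$.*

*Proof.* Write $A^*=(x_1,\dots,x_n)$ and $h_j=r_{x_j}\sum_{i<j}d(x_i,x_j)$, so that $h_1=0$.

Fix $j\ge2$ and exchange $u=x_{j-1}$ with $v=x_j$. The accepted set changes only when the first $j-2$ items are accepted and exactly one of $u,v$ is rejected. Since $A^*$ is optimal and $P_{j-2}>0$,
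$$p_vq_u\sum_{i\le j-2}d(x_i,v)\ \le\ p_uq_v\sum_{i\le j-2}d(x_i,u).$$
Dividing by $q_uq_v$ gives $h_j-h_{j-1}\le r_{x_j}\,d(x_{j-1},x_j)$.

Now substitute $P_j=r_{x_j}(P_{j-1}-P_j)$ into (3.2) and sum by parts:
$$
\begin{aligned}
\mathcal S_+(A^*)&=\sum_{j=2}^n(P_{j-1}-P_j)\,h_j=\sum_{j=2}^n(P_{j-1}-P_n)(h_j-h_{j-1})\\
&\le\sum_{j=2}^n\frac{P_j-p_{x_j}P_n}{1-p_{x_j}}\;d(x_{j-1},x_j).
\end{aligned}
$$
Each fraction is at most $\frac{P_j-aP_n}{1-b}$, which is at most $\kappa W_j$ by (3.1). □
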